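# Explicit Raster Scannings of Low-Redundancy Delsarte-Goethals Frames for Clustered Sparse Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Delsarte-Goethals frame (DGF) has clustered sparse vectors in its null space, and reordering its columns has been observed to reduce the resulting recovery errors. We ask how large a class of clustered vectors a single deterministic ordering, or raster scanning, can protect. Consider a DGF with $N=2^m$ rows, order $r\le m/4$, and a fixed number $R\ge2$ of bases, applied to vectors supported on $k$ intervals of total length $K$. For $2\le k\le\sqrt N$, the standard scanning and the previously proposed interleaved scanning both admit null vectors with $K=\mathcal O(N/k)$. We show that the ordering is responsible for this limit. For every $\varepsilon>0$ there is a $\gamma>0$ such that, for large $N$ and each $k\le N^\gamma$, an explicit scanning makes the DGF a restricted isometry on all such vectors with $K$ of order $N/k^\varepsilon$. For $k\le2^{m^{1/6}}$ we reach $K=N/\mathrm{polylog}(N)$. Each index of the scanning is computed in time $\mathrm{polylog}(N)$, and a convex program recovers the vectors stably. The results are asymptotic, with large constants.

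## I. Introduction

Compressive sensing (CS) seeks to recover a vector $f$ of length $\mathcal C$ from $N<\mathcal C$ linear measurements $y=\Phi f$. The Delsarte-Goethals frame (DGF) [2, 3] is a deterministic choice of $\Phi$ made of $R=\mathcal C/N$ orthonormal bases, each with a fast transform. Most of its small column submatrices are well conditioned [4, 5]. However, it has null vectors with fewer than $3\sqrt N$ nonzero entries. A uniform guarantee at larger sparsity therefore requires additional structure in the signal.

Clustering of the nonzero entries is a common example of such structure. Duarte, Jafarpour, and Calderbank [1] found that, under the standard ordering of the columns, the DGF has null vectors that are themselves clustered. They proposed a deterministic *raster scanning*, that is, a new assignment of coefficients to columns, and showed experimentally that it improves the recovery of images. Their work suggests a question: can one explicit scanning protect *every* clustered vector, and how long may the clusters be?

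Suppose that the support lies in $k$ intervals of total length $K$. Under both deterministic scannings considered in [1], null vectors appear at $K=\mathcal O(N/k)$. Arguments based on block coherence stop at the same point. This is the form that the square-root bottleneck takes for clustered vectors.

In this paper, we construct a scanning that reaches $K$ of order $N/k^\varepsilon$ for any $\varepsilon>0$, provided that $R$ is fixed or grows slowly, $r\le m/4$, and $k$ is at most a small power of $N$. The exponent is arbitrarily close to optimal, since $K\le N$ is necessary. For comparison, the best bound that we can derive from published explicit matrices of any kind is $K=N/k^{1/2+o(1)}$, although those matrices allow more clusters. Our construction only permutes the columns, so the DGF keeps its coherence and its fast transform.

Section II gives background and related work. Section III states the results and defines the scanning, Section IV applies them to recovery, and Section V concludes. The main proofs are in the appendices.

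## II. Background and Related Work

### A. The Delsarte-Goethals Frame

Let $N=2^m$, and let $P_1,\dots,P_R$, $R\ge2$, be distinct members of the Delsarte-Goethals set $DG(m,r)$. We use only the facts that these are binary symmetric $m\times m$ matrices and that $P_a+P_{a'}$ has rank at least $m-2r$ over $\mathbb F_2$ for $a\ne a'$. In particular, the real frames given by zero-diagonal matrices are included. The DGF is $\Phi=[\Gamma_1\ \cdots\ \Gamma_R]$, where the orthonormal basis $\Gamma_a$ has columns
$$\varphi_{a,b}(x)=N^{-1/2}\,\mathrm i^{\,xP_ax^\top+2bx^\top},\qquad x,b\in\mathbb F_2^m,$$
listed in lexicographic order of $b$. Exponents are computed modulo 4. For binary $x,w$ and their binary sum $x+w$,
$$(x+w)P_a(x+w)^\top\equiv xP_ax^\top+wP_aw^\top+2xP_aw^\top\pmod 4.\tag{1}$$

We write $H$ for the orthogonal Walsh-Hadamard matrix on a binary vector space, and $H_{A,B}$ for its submatrix with rows $A$ and columns $B$. Norms are Euclidean or spectral, and logarithms are in base 2.

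### B. Clustered Vectors and Raster Scannings

A raster scanning is a permutation $p$ of $\{0,\dots,\mathcal C-1\}$. Column $n$ of $\Phi_p$ is column $p(n)$ of $\Phi$. The standard scanning is the identity, and the interleaved scanning of [1] is
$$p(n)=(n\bmod R)N+\lfloor n/R\rfloor.\tag{2}$$

Adapting the model of Cevher et al. [6], we call a vector *$(K,k)$-clustered* if its support is contained in at most $k$ intervals of total length at most $K$. The positions and lengths of the intervals are arbitrary. The matrix $\Phi_p$ has the *$(K,k,\delta)$ restricted isometry property* (RIP) if every such vector satisfies
$$(1-\delta)\|f\|^2\le\|\Phi_pf\|^2\le(1+\delta)\|f\|^2 .$$

### C. Related Work

Up to constant factors in $K$ and $k$, this property is the block RIP of Eldar and Mishali [7] for $k$ blocks of length $d\approx K/k$. For $R\ge2$, block coherence is at least of order $\sqrt{d/N}$ [8], so the Gershgorin bound certifies only $K=\mathcal O(N/k)$. Iverson and Miller [9] improve on the coherence bound by a constant factor, with aspect ratio tending to one.

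An ordinary RIP matrix gives a block RIP matrix through a Kronecker product with the identity. The explicit matrices of Bourgain et al. [10] then give $K=N/k^{1-\varepsilon_0}$ for a very small $\varepsilon_0>0$, and those of Kümmerle and Mixon [11] give $K=N/k^{1/2+o(1)}$. Neither construction yields an ordering of the DGF.

Indyk [12] and Fawzi, Hayden, and Sen [13] combine uncertainty principles with randomness extractors. They repeat each basis with many partitions and obtain guarantees on average. A scanning uses each basis once, and every pair of bases must behave well.

We also borrow two ideas from the theory of condensers. The first is Zuckerman's use of point-line incidences [14], which we arrange as a family of projections in the spirit of [16]. The second is the accumulation of entropy along an expander walk, as in [17].

### D. Tools

We use three published results.

**(F1)** [18, Théorème 8.4]. Let $q$ be a power of 2 and $\chi$ a nontrivial additive character of $\mathbb F_q$. If a polynomial $G$ has odd degree $d$ and leading form a nonzero multiple of $t_1^d+\dots+t_s^d$, then $|\sum_{t\in\mathbb F_q^s}\chi(G(t))|\le(d-1)^sq^{s/2}$. The case $s=1$ is Weil's bound.

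**(F2)** (The incidence theorem of [15], in the form given in [14].) There are absolute constants $c_1,\beta>0$ such that, if $q=2^\ell$ with $\ell$ prime and $s\le q^{1.9}$, any sets of at most $s$ points and $s$ lines in $\mathbb F_q^2$ have at most $c_1s^{3/2-\beta}$ incidences.

**(F3)** [19, Lemmas 3.4 and 5.8]. Independent positive semidefinite random matrices $Y_t$ of norm at most one satisfy $\mathbb E\operatorname{tr}\exp(\sum_tY_t)\le\operatorname{tr}\exp(2\sum_t\mathbb EY_t)$.

## III. Raster Scannings for Clustered Sparse Vectors

### A. Limits of the Existing Scannings

We begin with a variant of the null vectors of [1], based on the Dirac comb [20].

**Proposition 1.** *Let $k=2^{s+1}$ for an integer $0\le s\le m/2$. The DGF has a null vector with $4N/k$ nonzero entries that is $(4N/k,k)$-clustered under the standard scanning and $(4RN/k,k)$-clustered under (2).*

*Proof.* Let $U\subseteq\mathbb F_2^m$ be spanned by the $2s$ most significant coordinates, and consider the binary bilinear form $x(P_1+P_2)w^\top$. Suppose that it vanishes on a subspace of $U$ of dimension $j<s$. The vectors of $U$ orthogonal both to that subspace and to themselves form a space of dimension at least $2s-j-1>j$, so the subspace can be enlarged. Hence the form vanishes on some $V\subseteq U$ of dimension $s$.

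By (1), $xP_1x^\top-xP_2x^\top$ is additive modulo 4 on $V$, so it equals $2b_0x^\top$ there for some $b_0$. It follows that
$$\sum_{b\in V^\perp}\varphi_{1,b}=\sum_{b\in b_0+V^\perp}\varphi_{2,b},$$
as both sides vanish off $V$ and agree on $V$. Each index set is a union of $2^s$ intervals of length $N/4^s$. The scanning (2) stretches each interval by a factor of at most $R$. □

Taking $s=\lfloor m/2\rfloor$ shows that no scanning can succeed once $K,k\ge3\sqrt N$.

### B. Main Result

The following theorem is proven in Appendix B.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $k\ge1$ be an integer, $0<\varepsilon\le1$, $0<\delta<1$, and $\Lambda=R/(\varepsilon\delta)$. Suppose that*
$$m-2r\ \ge\ cR^2\Lambda^4\left(\log k+\varepsilon^{-1}\log\Lambda\right).\tag{3}$$
*Then, for the scanning $p$ defined below, $\Phi_p$ has the $(K,k,\delta)$-RIP with*
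$$K=\Lambda^{-c}\,N/k^{\varepsilon}.$$
*Given $P_1,\dots,P_R$, each value of $p$ or $p^{-1}$ can be computed deterministically in time polynomial in $m$.*

**Corollary 1.** *Fix $R$ and $\delta$, and let $r\le m/4$. For sufficiently large $m$, an explicit scanning gives the $(K,k,\delta)$-RIP in each of the following cases:*

- *$\varepsilon\in(0,1]$ is fixed, $k\le N^\gamma$ with $\gamma=1/(4cR^2\Lambda^4)$, and $K=\Lambda^{-c}N/k^\varepsilon$;*
- *$k\le2^{m^{1/6}}$ and $K=N/(\log N)^{\mathcal O(1)}$.*

*Proof.* In the first case, the right side of (3) is at most $m/4+\mathcal O(1)$. In the second, take $\varepsilon=m^{-1/6}$. Then $k^\varepsilon\le2$, and the right side of (3) is $\mathcal O(m^{5/6}\log m)$. □

### C. Two Colorings of the Walsh-Hadamard Matrix

Fix an absolute constant $\rho$ such that $1/\rho$ is an integer and $1/\rho\ge\max\{10,c_1,11/\beta\}$. We choose the remaining parameters in this order:

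- $D=2\lceil12/(\rho\varepsilon)\rceil$ and $J=2D/\rho$;
- $L$ is the least power of 2 with $L\ge(4JR/\delta)^2$;
- $q=2^\ell$, where $\ell$ is the least prime for which $q^\rho\ge k^2L^J$;
- $M=2^\mu$ is the largest power of 2 with $M\le q^\rho$;
- $\alpha=L^{-3}q^{-6/D}$.

These choices give
$$1/\rho\le6D\le L,\qquad L^3\le L^J\le q^\rho,\qquad 6/D\le\rho/4,\qquad q^{-2\rho}\le\alpha\le L^{-3}.\tag{4}$$
The elements of $\mathbb F_2^\mu$ are called *colors*. A set of colors is *small* if it has at most $\alpha M$ elements.

Let $\mathbb F=\mathbb F_q$ and $\Omega=\mathbb F^3$. Fix $\mathbb F$-linear identifications $\mathbb F^2=\mathbb F_{q^2}$ and $\Omega=\mathbb F_{q^3}$, an $\mathbb F_2$-linear identification $\Omega=\mathbb F_2^{3\ell}$, and an $\mathbb F_2$-linear surjection $\kappa:\mathbb F\to\mathbb F_2^\mu$. We also regard the indices $e=1,\dots,L$ as distinct elements of $\mathbb F$. For $t=(t_1,t_2,t_3)\in\Omega$ and $y\in\mathbb F^2$, define
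$$\begin{aligned}
\pi_e(t)&=(t_1+et_2,\ t_3+et_1t_2)\in\mathbb F^2,\\
g(y)&=(y,y^3,y^5,\dots,y^{3D-1})\in\mathbb F_{q^2}^{3D/2}=\mathbb F^{3D},\\
v(t)&=(1,t,t^2,\dots,t^{D-1})\in\mathbb F_{q^3}^{D}=\mathbb F^{3D},\\
Q(t)&=t_1^{6D-1}+t_2^{6D-1}+t_3^{6D-1}\in\mathbb F.
\end{aligned}$$
Using the dot product of $\mathbb F^{3D}$, we give $z=(z_1,\dots,z_L)\in\Omega^L$ the color
$$h(z)=\kappa\Big(\sum_{e<j}g(\pi_e(z_j))\cdot v(z_e)+\sum_jQ(z_j)\Big).\tag{5}$$

Now let $n=\log L+3\ell L^2$. We read an element of $\mathbb F_2^n$ as a pointer in $\{1,\dots,L\}$ followed by an array $Z\in\Omega^{L\times L}$, and set
$$\mathrm{row}(i,Z)=h(Z_{i1},\dots,Z_{iL}),\qquad \mathrm{col}(j,Z)=h(Z_{1j},\dots,Z_{Lj}).$$
These colorings obey an uncertainty principle, which is proven in Appendix A.

**Theorem 2.** *For all small sets of colors $S$ and $T$,*
$$\|H_{\mathrm{row}^{-1}(S),\,\mathrm{col}^{-1}(T)}\|\le4J/\sqrt L\le\delta/R .$$

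In words, a vector confined to few row colors has little Walsh-Hadamard energy in any few column colors. The reason is that a row and a column share only one entry. The other entries act as a seed that makes the coloring of the shared entry pseudorandom. A signal may concentrate on bad seeds, but we show that this matters for at most $2J$ entries of each row or column. The transform of the pointer then supplies the factor $L^{-1/2}$.

### D. The Scanning

We next place a copy of this Walsh-Hadamard matrix between each pair of bases. For $w\in\mathbb F_2^m$, define the operator $W_a(w)$ by $W_a(w)\varphi_{a,b}=(-1)^{bw^\top}\varphi_{a,b}$. The following is proven in Appendix B.

**Proposition 2.** *If $m-2r\ge2R^2n$, one can compute in time polynomial in $m$ vectors $w_{a,a',s}$ ($a\ne a'$, $1\le s\le n$) and $w_{a,a,s}$ ($1\le s\le\mu$) such that*

- *for each $a$, the vectors with first index $a$ are linearly independent;*
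- *for $a\ne a'$, $W_a(w_{a,a',s})$ anticommutes with $W_{a'}(w_{a',a,s})$;*
- *all other pairs among the operators $W_a(w_{a,a',s})$, including those with $a'=a$, commute.*

Write $\omega_{aa'}(b)=(bw_{a,a',s}^\top)_s$, and give the column $\varphi_{a,b}$ the color
$$h_a(b)=\omega_{aa}(b)+\sum_{a'>a}\mathrm{row}(\omega_{aa'}(b))+\sum_{a'<a}\mathrm{col}(\omega_{aa'}(b)).\tag{6}$$
Complete the maps $\omega_{aa'}$ to a linear coordinate system for $b$, with $\omega_{aa}(b)$ first. Replacing these first $\mu$ coordinates by $h_a(b)$ is invertible, since the sums in (6) depend only on the other coordinates.

The scanning $p$ lists the bases in order, and lists the columns of each basis lexicographically in the new coordinates. Thus each color of each basis occupies $N/M$ consecutive positions.

## IV. Application: Uniform Recovery

The RIP of Theorem 1 allows recovery without knowledge of the cluster positions.

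**Corollary 2.** *Let $k\le K\le N$, and suppose that $\Phi_p$ has the $(12K,6k,\delta)$-RIP with $\delta<\sqrt2-1$. Divide the indices into consecutive blocks whose length is the power of 2 in $[K/k,2K/k)$. Let $f$ be $(K,k)$-clustered, and let $\|y-\Phi_pf\|\le\eta$. If $\widehat f$ minimizes the sum of the Euclidean norms of its blocks subject to $\|y-\Phi_p\widehat f\|\le\eta$, then $\|\widehat f-f\|\le C_\delta\eta$, where $C_\delta$ depends only on $\delta$.*

*Proof.* The vector $f$ meets at most $3k$ blocks, and every vector supported on $6k$ blocks is $(12K,6k)$-clustered. By [7, Theorem 2], block RIP of order $2s$ with constant below $\sqrt2-1$ gives this error bound for all vectors supported on $s$ blocks. Complex blocks may be treated as real blocks of twice the length. □

Both cases of Corollary 1 therefore give uniform stable recovery, after changing $K$ and $k$ by constant factors. The model includes an idealized form of the imaging vectors in [1], with one long cluster of coarse-scale coefficients and $k-1$ further clusters at unknown positions.

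## V. Conclusions and Further Work

For a DGF with a fixed number of bases and $r\le m/4$, an explicit reordering of the columns raises the admissible total length of $k$ clusters from $\mathcal O(N/k)$ to order $N/k^\varepsilon$, for $k$ up to a small power of $N$. Condition (3) requires dimensions far beyond those used in imaging, so we report no experiments.

Two gaps remain. Our exponent $\gamma$ is small, while Proposition 1 leaves room for order $\sqrt N$ clusters. Also, (3) limits $R$ to a small power of $\log N$, because each pair of bases receives its own coordinates. A construction that shares coordinates among pairs might extend to the full frame.

## Appendix A: Proof of Theorem 2

### A. Sections of the Coloring

A *$j$-line* is a subset of $\Omega^L$ obtained by fixing all coordinates except $z_j$. We identify it with $\Omega$. A *section* is the intersection of a $j$-line, for any $j$, with $h^{-1}(T)$ for a small set $T$. The first lemma states that a section is nearly orthogonal, through $H$, to every sufficiently small set.

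**Lemma 1.** *Every section $B$ has $|B|\le2\alpha q^3$. Moreover, $\|H_{U,B}\|\le1/L$ for every $U\subseteq\Omega$ with $|U|\le q^{3/2-4\rho}$.*

*Proof.* On a line, the argument of $\kappa$ in (5) is a polynomial $G(t_1,t_2,t_3)$ with leading form $Q$, since all other terms have degree at most $6D-2$. The Fourier expansion of the indicator of $T$ gives
$$\mathbf 1_B(t)=|T|/M+\sum_\chi a_\chi\,\chi(G(t)),$$
where the sum runs over $M-1$ nontrivial characters of $\mathbb F$ and $|a_\chi|\le1$. For each such $\chi$, every character of $\Omega$ is $\chi$ applied to an $\mathbb F$-linear form.

The entries of $H_{U,B}H_{U,B}^\top$ are $q^{-3}\sum_{t\in B}(-1)^{(x+x')t^\top}$ for $x,x'\in U$. By (F1) and (4), they differ from the entries of $(|T|/M)I$ by at most
$$M(6D)^3q^{-3/2}\le q^{2\rho-3/2}\le\alpha.$$
The diagonal entries equal $|B|/q^3$, which gives the first claim. Bounding row sums gives $\|H_{U,B}\|^2\le\alpha+q^{-2\rho}\le2\alpha\le L^{-2}$. □

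The next lemma states that few seeds are bad.

**Lemma 2.** *Fix a section $B$, a small set $S$, and a function $\lambda:\Omega\to\mathbb F$. For $\sigma\in\mathbb F^{3D}$ and $u\in\mathbb F$, let*
$$A_{\sigma,u}=\{t\in\Omega:\kappa(\sigma\cdot v(t)+\lambda(t)+u)\in S\}.$$
*The set $X_0$ of those $\sigma$ for which $\|H_{A_{\sigma,u},B}\|>1/L$ for some $u$ has density at most $1/q$ in $\mathbb F^{3D}$.*

*Proof.* Fix $u$ and draw $\sigma$ uniformly. By the Vandermonde determinant, any $D$ of the vectors $v(t)$ are linearly independent over $\mathbb F_{q^3}$, and hence over $\mathbb F$. The indicators $\xi_t$ of the events $t\in A_{\sigma,u}$ are therefore $D$-wise independent, with mean at most $\alpha$.

Let $H_t$ be row $t$ of $H_{\Omega,B}$, and put $Y=(2\alpha)^{-1}\sum_t\xi_tH_t^\top H_t$. Each summand has norm at most one by Lemma 1, and $\mathbb EY\preceq I/2$. Since $\operatorname{tr}Y^D$ has degree $D$ in the $\xi_t$, its mean is unchanged if they are made fully independent. Thus (F3) and the inequality $x^D\le D^D\exp(x)$ for $x\ge0$ give $\mathbb E\operatorname{tr}Y^D\le3q^3D^D$.

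As $\|H_{A_{\sigma,u},B}\|^2=2\alpha\|Y\|$, Markov's inequality yields
$$\Pr\big[\|H_{A_{\sigma,u},B}\|>1/L\big]\le3q^3(2D\alpha L^2)^D\le3q^{-3}.$$
A union bound over $u$ finishes the proof. □

### B. Escaping the Bad Seeds

For $X\subseteq\mathbb F^{3D}$, let $X^+$ be the set of $\sigma$ such that $\sigma+g(y)\in X$ for more than $q^{1+2\rho}$ values $y\in\mathbb F^2$.

**Lemma 3.** *If $X$ has density at most $1/q$, then $|X^+|\le q^{-2\rho}|X|$.*

*Proof.* A nontrivial character of $\mathbb F^{3D}$, evaluated at $g(y)$, is a nontrivial character of $\mathbb F_{q^2}$ evaluated at a polynomial in $y$ of odd degree less than $3D$. By (F1), its average over $y$ has magnitude at most $3D/q$.

Let $\nu(\sigma)=q^{-2}\sum_y\mathbf 1_X(\sigma+g(y))$, and let $\theta$ be the density of $X$. Parseval's identity gives
$$\sum_\sigma(\nu(\sigma)-\theta)^2\le(3D/q)^2|X|.$$
On $X^+$ we have $\nu-\theta\ge q^{2\rho-1}/2$. Hence $|X^+|\le(6D)^2q^{-4\rho}|X|\le q^{-2\rho}|X|$. □

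**Lemma 4.** *Let $e\ne e'$ and $U\subseteq\Omega$. If $\pi_e(U)$ and $\pi_{e'}(U)$ have at most $q^{1+3\rho}$ elements each, then $|U|\le q^{3/2-5\rho}$.*

*Proof.* Write $\pi_e(t)=(x,y)$ and $\pi_{e'}(t)=(x',y')$. In characteristic 2,
$$t_1=\frac{e'x+ex'}{e+e'},\qquad t_2=\frac{x+x'}{e+e'},\qquad t_3=y+et_1t_2,$$
so the two projections determine $t$. The identity $y+y'=(e+e')t_1t_2$ becomes
$$y+\frac{e'x^2}{e+e'}=x'x+\Big(y'+\frac{e(x')^2}{e+e'}\Big).$$
This says that a point depending bijectively on $(x,y)$ lies on a nonvertical line depending bijectively on $(x',y')$. Distinct elements of $U$ give distinct incidences. By (F2), $|U|\le c_1q^{(1+3\rho)(3/2-\beta)}\le q^{3/2-5\rho}$, since $c_1\le q^\rho$ and $\beta\ge11\rho$. □

We now combine the four lemmas.

**Proposition 3.** *Let $A=h^{-1}(S)$ with $S$ small, and let $B_1,\dots,B_L$ be sections. There are sets $\mathcal E_1,\dots,\mathcal E_L\subseteq\Omega^L$ such that*

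- *each point belongs to at most $2J$ of them;*
- *if $U$ is the intersection of $A\setminus\mathcal E_j$ with a $j$-line, then $\|H_{U,B_j}\|\le1/L$.*

*Proof.* For $\mathcal I\subseteq\{e+1,\dots,L\}$, put
$$\sigma_{e,\mathcal I}(z)=\sum_{j>e,\ j\notin\mathcal I}g(\pi_e(z_j)).$$
On the $e$-line through $z$, with $t$ in place of $z_e$, the argument of $\kappa$ in (5) equals $\sigma_{e,\emptyset}(z)\cdot v(t)+\lambda(t)+u$. Here $u$ does not depend on $t$, and the function
$$\lambda(t)=Q(t)+\sum_{e'<e}g(\pi_{e'}(t))\cdot v(z_{e'})$$
is determined by the prefix $(z_1,\dots,z_{e-1})$.

For each $e$ and each prefix, let $X^e_0$ be the set given by Lemma 2 for $B_e$, $S$, and this $\lambda$. Define $X^e_{s+1}=(X^e_s)^+$, suppressing the prefix from the notation. By Lemma 3, $|X^e_s|\le q^{3D-2\rho s}$, so $X^e_s$ is empty for $s\ge J$. Let
$$\mathrm{Bad}_e=\{z:\sigma_{e,\emptyset}(z)\in X^e_0\}.$$
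This set is a union of $e$-lines.

For $j>e$, let $\mathrm{Thin}_{e,j}$ consist of those $z$ for which some $\mathcal I\subseteq\{e+1,\dots,L\}\setminus\{j\}$ with $|\mathcal I|<J$ satisfies
$$\sigma_{e,\mathcal I}(z)\in X^e_{|\mathcal I|},\qquad\sigma_{e,\mathcal I\cup\{j\}}(z)\notin X^e_{|\mathcal I|+1}.\tag{7}$$
Along a $j$-line, the prefix and $\sigma_{e,\mathcal I\cup\{j\}}$ are constant, and $\sigma_{e,\mathcal I}=\sigma_{e,\mathcal I\cup\{j\}}+g(\pi_e(z_j))$. By the definition of $X^+$, condition (7) allows at most $q^{1+2\rho}$ values of $\pi_e(z_j)$ for each $\mathcal I$. There are at most $L^J\le q^\rho$ choices of $\mathcal I$. Hence $\pi_e(z_j)$ takes at most $q^{1+3\rho}$ values on the intersection of $\mathrm{Thin}_{e,j}$ with a $j$-line.

By Lemma 4, the set
$$\mathrm{Light}_j=\bigcup_{e<e'<j}\big(\mathrm{Thin}_{e,j}\cap\mathrm{Thin}_{e',j}\big)$$
has at most $L^2q^{3/2-5\rho}\le q^{3/2-4\rho}$ points on each $j$-line. We take $\mathcal E_j=\mathrm{Bad}_j\setminus\mathrm{Light}_j$.

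On a $j$-line outside $\mathrm{Bad}_j$, the second claim holds by the definition of $X^j_0$. On a $j$-line inside $\mathrm{Bad}_j$, we have $U\subseteq\mathrm{Light}_j$, and it holds by Lemma 1.

For the first claim, let $z\in\mathrm{Bad}_e$. Choose a largest set $\mathcal I$ with $\sigma_{e,\mathcal I}(z)\in X^e_{|\mathcal I|}$, noting that the empty set qualifies. Then $|\mathcal I|<J$, and maximality gives (7) for all $j>e$ outside $\mathcal I$. Thus $z\in\mathrm{Thin}_{e,j}$ for all but at most $J-1$ indices $j>e$.

If $z$ lies in at least two bad sets, apply this to the two smallest such indices $e<e'$. We find that $z\in\mathrm{Light}_j$ for all but at most $2J-2$ indices $j>e'$. Hence $z$ lies in at most $2J$ of the sets $\mathcal E_j$. □

### C. Rows Against Columns

We can now prove Theorem 2. Let $\overline H$ be the Walsh-Hadamard matrix on $\Omega^{L\times L}$, which is a Kronecker product with one factor for each entry of the array. Let $\Pi_i$ be the coordinate projection onto the arrays whose $i$th row has color in $S$. Let $\Pi'_j$ be the conjugate by $\overline H$ of the coordinate projection onto the arrays whose $j$th column has color in $T$.

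Fix $i$, and change basis by applying $H$ to every entry outside row $i$. Index the new basis by $(z,y)$, where $z\in\Omega^L$ is row $i$ and $y$ lists the transformed entries. In this basis, $\Pi_i$ is multiplication by $\mathbf 1_A(z)$, where $A=h^{-1}(S)$. The operator $\Pi'_j$ is block diagonal, with one block for each $y$ and each $j$-line. That block is $H\operatorname{diag}(\mathbf 1_{B_j(y)})H$, where
$$B_j(y)=\{t:h(y_{1j},\dots,y_{i-1,j},t,y_{i+1,j},\dots,y_{Lj})\in T\}$$
is a section that does not depend on $z$.

Apply Proposition 3 for each $y$, and let $E_{ij}$ be the coordinate projection onto $\{(z,y):z\in\mathcal E_j(y)\}$. Then $E_{ij}$ commutes with $\Pi_i$, and
$$\sum_jE_{ij}\preceq2J\,I,\qquad\|(I-E_{ij})\Pi_i\Pi'_j\|\le1/L.\tag{8}$$
Conjugating by $\overline H$ and transposing the array exchanges the roles of rows and columns. So there are also orthogonal projections $E'_{ij}$, commuting with $\Pi'_j$, such that
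$$\sum_iE'_{ij}\preceq2J\,I,\qquad\|(I-E'_{ij})\Pi'_j\Pi_i\|\le1/L.\tag{9}$$

Let $f$ and $f'$ be unit vectors supported on $\mathrm{row}^{-1}(S)$ and $\mathrm{col}^{-1}(T)$, respectively. Put $\psi_i=f(i,\cdot)$ and $\psi'_j=\overline Hf'(j,\cdot)$, so that $\Pi_i\psi_i=\psi_i$ and $\Pi'_j\psi'_j=\psi'_j$. The transform of the pointer has entries $\pm L^{-1/2}$, and therefore
$$|\langle f,Hf'\rangle|\le L^{-1/2}\sum_{i,j}|\langle\psi_i,\psi'_j\rangle|.$$
We split each inner product as
$$\langle\psi_i,\psi'_j\rangle=\langle(I-E_{ij})\psi_i,\psi'_j\rangle+\langle E_{ij}\psi_i,(I-E'_{ij})\psi'_j\rangle+\langle E_{ij}\psi_i,E'_{ij}\psi'_j\rangle.$$
Since $E_{ij}\psi_i$ lies in the range of $\Pi_i$, (8) and (9) bound each of the first two terms by $\|\psi_i\|\|\psi'_j\|/L$. As $\sum_{i,j}\|\psi_i\|\|\psi'_j\|\le L$, these terms contribute at most 2 in total. By the Cauchy-Schwarz inequality, the third terms contribute at most
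$$\Big(\sum_{i,j}\|E_{ij}\psi_i\|^2\Big)^{1/2}\Big(\sum_{i,j}\|E'_{ij}\psi'_j\|^2\Big)^{1/2}\le2J.$$
Hence $|\langle f,Hf'\rangle|\le(2+2J)/\sqrt L\le4J/\sqrt L$. □

## Appendix B: Proof of Theorem 1

### A. Proof of Proposition 2

By (1),
$$(W_a(w)f)(x)=\mathrm i^{-wP_aw^\top}(-1)^{xP_aw^\top}f(x+w).$$
Consequently,
$$W_a(w)W_{a'}(w')=(-1)^{w(P_a+P_{a'})w'^\top}W_{a'}(w')W_a(w).$$

We first choose the pairs $(w_{a,a',s},w_{a',a,s})$, $a<a'$, one at a time. Suppose that $j<R^2n$ operators have already been chosen. Commuting with them confines each new vector to a subspace of codimension at most $j$. The form $w(P_a+P_{a'})w'^\top$ has rank at least $m-2r-2j>0$ on this pair of subspaces, so Gaussian elimination finds a pair on which it equals one.

The vectors with first index $a$ are linearly independent. Otherwise, a nonempty product of their operators would be the identity and would also anticommute with the partner of one of its factors.

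Finally, we choose the vectors $w_{a,a,s}$ one at a time. Since $\mu\le n$, we still have $j<R^2n$ at each step. The commutation conditions leave a space of dimension at least $m-j>j$, which contains a vector independent of the previous choices. □

### B. Pairs of Bases

Assume that $m-2r\ge2R^2n$, so that the colors (6) are defined.

**Lemma 5.** *Let $a<a'$, and let $S,T$ be small. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the spans of $\{\varphi_{a,b}:h_a(b)\in S\}$ and $\{\varphi_{a',b}:h_{a'}(b)\in T\}$. Then $\|\Pi\Pi'\|\le\delta/R$.*

*Proof.* Put $\mathsf Z_s=W_a(w_{a,a',s})$ and $\mathsf X_s=W_{a'}(w_{a',a,s})$. The other chosen operators with first index $a$ or $a'$ commute with each other and with all $\mathsf Z_s$ and $\mathsf X_s$. It suffices to work on one of their joint eigenspaces $\mathcal V$, which is invariant under $\Pi$ and $\Pi'$.

On $\mathcal V$, every term of (6) is constant except the one for the pair $(a,a')$. Thus $\Pi$ selects the joint eigenvalues $((-1)^{\omega_s})_s$ of the $\mathsf Z_s$ for which $\mathrm{row}(\omega)$ lies in a translate $S'$ of $S$. Likewise, $\Pi'$ selects the joint eigenvalues of the $\mathsf X_s$ for which $\mathrm{col}(\omega)$ lies in a translate $T'$ of $T$.

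Let $\mathcal V_0\subseteq\mathcal V$ be the subspace fixed by all $\mathsf Z_s$. The unitary operator $\prod_s\mathsf X_s^{\omega_s}$ maps $\mathcal V_0$ onto the joint eigenspace of the $\mathsf Z_s$ labeled by $\omega$. This identifies $\mathcal V$ with $\mathbb C^{\mathbb F_2^n}\otimes\mathcal V_0$, with $\mathsf X_s$ flipping bit $s$. The joint eigenvectors of the bit flips are the columns of $H$. The norm of $\Pi\Pi'$ on $\mathcal V$ is therefore $\|H_{\mathrm{row}^{-1}(S'),\mathrm{col}^{-1}(T')}\|$, and Theorem 2 applies. □

### C. Completion of the Proof

We have $J=\mathcal O(1/\varepsilon)$ and $L=\mathcal O(\Lambda^2)$. Bertrand's postulate gives $q\le(k^2L^J)^{2/\rho}$, so $\ell=\mathcal O(\log k+\varepsilon^{-1}\log\Lambda)$. For large enough $c$, condition (3) therefore implies $m-2r\ge2R^2n$.

The same bound on $q$ gives $q^{6/D}\le k^\varepsilon L^{24/\rho^2}$. Since $\Lambda\ge2$, it follows that $K=\Lambda^{-c}N/k^\varepsilon\le\alpha N/2$ for large enough $c$. In addition, by (4),
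$$\alpha M\ge q^{\rho/2}/(2L^3)\ge kL^{J/2-3}/2\ge4k.$$

Let $f$ be $(K,k)$-clustered, and let $f_a$ be its part in basis $a$. Each color occupies an interval of length $N/M$, so $f_a$ meets at most $KM/N+2k\le\alpha M$ colors. Each basis is orthonormal, and Lemma 5 bounds the cross terms:
$$\Big|\|\Phi_pf\|^2-\|f\|^2\Big|\le\frac\delta R\sum_{a\ne a'}\|f_a\|\|f_{a'}\|\le\delta\|f\|^2.$$

Finally, $R$, $D$, $L$, and $\ell$ are all at most $m$. The fields can be constructed deterministically in time polynomial in $\ell$ [21]. Evaluating $p$ or $p^{-1}$ then requires only binary linear algebra and the formulas (5) and (6). □

## References

[1] M. F. Duarte, S. Jafarpour, and A. R. Calderbank, "Performance of the Delsarte-Goethals frame on clustered sparse vectors," *IEEE Trans. Signal Proc.*, vol. 61, 2013.

[2] R. Calderbank and S. Jafarpour, "Reed Muller sensing matrices and the LASSO," in *Sequences and Their Applications (SETA)*, 2010.

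[3] R. Calderbank, S. Howard, and S. Jafarpour, "Construction of a large class of deterministic sensing matrices that satisfy a statistical isometry property," *IEEE J. Selected Topics in Signal Proc.*, vol. 4, 2010.

[4] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmonic Analysis*, vol. 25, 2008.

[5] A. Barg, A. Mazumdar, and R. Wang, "Restricted isometry property of random subdictionaries," arXiv:1506.06345, 2015.

[6] V. Cevher, P. Indyk, C. Hegde, and R. G. Baraniuk, "Recovery of clustered sparse signals from compressive measurements," in *Sampling Theory and Applications (SAMPTA)*, 2009.

[7] Y. C. Eldar and M. Mishali, "Robust recovery of signals from a structured union of subspaces," *IEEE Trans. Info. Theory*, vol. 55, 2009.

[8] R. Calderbank, A. Thompson, and Y. Xie, "On block coherence of frames," *Appl. Comput. Harmonic Analysis*, vol. 38, 2015.

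[9] J. W. Iverson and J. Miller, "Exactly computing block restricted isometry constants with Young tableaux," arXiv:2612.19502, 2026.

[10] J. Bourgain, S. J. Dilworth, K. Ford, S. Konyagin, and D. Kutzarova, "Explicit constructions of RIP matrices and related problems," *Duke Math. J.*, vol. 159, 2011.

[11] C. Kümmerle and D. G. Mixon, "Explicit restricted isometries with $k=m^{2/3-o(1)}$," arXiv:2611.14475, 2026.

[12] P. Indyk, "Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$," in *ACM Symp. Theory of Computing (STOC)*, 2007.

[13] O. Fawzi, P. Hayden, and P. Sen, "From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking," *J. ACM*, vol. 60, 2013.

[14] D. Zuckerman, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory of Computing*, vol. 3, pp. 103–128, 2007.

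[15] J. Bourgain, N. Katz, and T. Tao, "A sum-product estimate in finite fields, and applications," *Geom. Funct. Anal.*, vol. 14, 2004.

[16] K. Fässler, T. Orponen, and A. Pinamonti, "Planar incidences and geometric inequalities in the Heisenberg group," preprint, 2020.

[17] D. Doron, D. Moshkovitz, J. Oh, and D. Zuckerman, "Almost Chor-Goldreich sources and adversarial random walks," in *ACM Symp. Theory of Computing (STOC)*, 2023.

[18] P. Deligne, "La conjecture de Weil. I," *Publ. Math. IHÉS*, vol. 43, 1974.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[20] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.

[21] V. Shoup, "New algorithms for finding irreducible polynomials over finite fields," *Math. Comp.*, vol. 54, 1990.
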